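# Exact disturbance scaling in random bidirectional vehicle platoons with asymmetric velocity coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a string of $N$ double-integrator vehicles with symmetric position coupling, asymmetric velocity coupling and a common velocity gain. Herman, Knorn and Ahlén stated that the peak energy caused by a disturbance of unit $L_2$ norm grows at most linearly in $N$, even for unequal vehicles. It is shown that this fails for typical unequal vehicles, and the correct law is derived. Let the pairs of mass and position gain be independent, identically distributed, and bounded above and away from zero, and suppose that the product of mass and gain is not constant. Then the peak energy is almost surely asymptotic to $\kappa N\log N/(\log\log N)^2$, with an explicit $\kappa>0$. Exact asymptotics are also obtained for the $\mathcal H_\infty$ norm and the stability margin. The order of the lower bound persists in stable strings with actuator lag. If the product of mass and position gain is the same for all vehicles, linear scaling holds and cannot be improved.

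## 1 Introduction

Vehicles in a platoon are meant to keep small, fixed distances while measuring only the motion of their neighbours. The price of such local information is a sensitivity to disturbances that increases with the number of vehicles $N$ [1,2]. How fast it increases depends on how each vehicle weighs its predecessor against its follower.

A promising choice is symmetric coupling in position and asymmetric coupling in velocity (SPAV). Using a continuum approximation, Hao and Barooah [3] found that this improves the stability margin of identical vehicles from order $N^{-2}$ to $N^{-1}$. Transients of such strings were studied in [4]. Herman, Knorn and Ahlén [5] allowed arbitrary bounded masses and position gains. They proved passivity and stated that the disturbance-to-energy gain is $O(N)$ [5, Thm. 13]. One step of that proof is invalid, see Section 6.1, and the corrected step gives only $O(N^2)$.

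A heterogeneous platoon is also a disordered chain of masses and springs. In such a chain, waves with frequencies well above $N^{-1/2}$ are localised, while a typical wave of much lower frequency is not [6,7]. Spectral gaps under friction at the boundary alone are studied in [8]. In physics, exceptionally long-lived states have been attributed to rare fluctuations of the disorder [9,10]. The platoon problem combines disorder with two kinds of damping, and its answer depends on the worst of about $\sqrt N$ low-frequency modes. To my knowledge, the resulting scaling law has not been derived before.

### 1.1 Problem formulation

Let $v_i$ be the velocity of vehicle $i$ relative to a reference vehicle of constant speed, and let $\Delta_i$ be its spacing error. The SPAV string of [5] with a common velocity gain $r$ is

$$
\begin{aligned}
m_i\dot v_i&=a_i\Delta_i-a_{i+1}\Delta_{i+1}+(1+h_{\rm p})ru_i-(1-h_{\rm p})ru_{i+1}+d_i,\\
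\dot\Delta_i&=u_i:=v_{i-1}-v_i,\qquad i=1,\dots,N,
\end{aligned}\tag{1}
$$

with $v_0=0$ and $\Delta_{N+1}=u_{N+1}=0$. Here $m_i$ are the masses, $a_i$ the position gains, $h_{\rm p}$ the asymmetry and $d_i$ the disturbances. The string of length $N$ consists of the first $N$ members of one infinite sequence of vehicles. Its energy and its energy gain are

$$
H=\tfrac12\sum_{i=1}^N\big(m_i|v_i|^2+a_i|\Delta_i|^2\big),\qquad
\Gamma_N=\sup\{H(t):t\ge0,\ H(0)=0,\ \|d\|_2\le1\}.\tag{2}
$$

Further, $G_N(s)$ is the transfer matrix from $d$ to $v$. The stability margin $\alpha_N$ is the distance from the rightmost pole to the imaginary axis.

### 1.2 Contributions

Write
$$\Phi_N=\frac{N\log N}{(\log\log N)^2}.$$
For fixed $r,h_{\rm p}>0$, and masses and gains bounded above and away from zero, the results are as follows.

1. If the pairs $(m_i,a_i)$ are independent and identically distributed (i.i.d.) and $m_ia_i$ is not constant, then $\Gamma_N$, $\|G_N\|_\infty$ and $1/\alpha_N$ are almost surely asymptotic to explicit multiples of $\Phi_N$. Hence the linear bound of [5] fails for almost every such platoon, but by less than a logarithm. See Section 3.
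2. For these vehicles, actuator lags and controller terms of second order in $s$ cannot bring $\Gamma_N$ or $1/\alpha_N$ of a stable string below order $\Phi_N$. See Section 3.4.
3. Every string (1) has $\Gamma_N$ of order at least $N$. This order is attained, in any ordering of the vehicles, when $m_ia_i$ is constant. See Section 4.

**Notation.** The imaginary unit is $\mathrm j$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $e_1,e_2$ are the canonical vectors of $\mathbb R^2$. The determinant of the matrix with columns $x,y$ is $\det(x,y)$. Constants $C$ are independent of $N$ and may change between occurrences. All limits are for $N\to\infty$.

## 2 Mathematical preliminaries

**Assumption 1.** The constants $r$ and $h_{\rm p}$ are positive. All $m_i$ and $a_i$ lie in a fixed compact subset of $(0,\infty)$.

**Assumption 2.** The pairs $(m_i,a_i)$ are i.i.d., and $m_1a_1$ is not almost surely constant.

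Assumption 1 holds throughout and implies the hypotheses of [5]. Assumption 2 is used only where stated. It allows $a_i$ to be constant or to depend on $m_i$.

### 2.1 Energy balance

Put $b=h_{\rm p}r$, $c_i=1/a_i$, and $\phi_i=a_{i+1}\Delta_{i+1}+(r-b)u_{i+1}$ for $0\le i\le N$. Thus $\phi_N=0$. For $s\in\mathbb C$ and $(v,\Delta)\in\mathbb C^{2N}$, define the *residuals* $f,g$ by

$$
sm_iv_i=\phi_{i-1}-\phi_i+2bu_i+f_i,\qquad s\Delta_i=u_i+g_i.\tag{3}
$$

Multiplying the first equation by $\bar v_i$ and summing by parts gives, for $n\le N$,

$$
s\sum_{i\le n}m_i|v_i|^2=\sum_{i\le n}\big(2b\bar v_iu_i-\bar u_i\phi_{i-1}+\bar v_if_i\big)-\bar v_n\phi_n.\tag{4}
$$

Since $2\operatorname{Re}\bar v_iu_i=|v_{i-1}|^2-|v_i|^2-|u_i|^2$, the real part of (4) is

$$
\operatorname{Re}(s)\sum_{i\le n}\big(m_i|v_i|^2+a_i|\Delta_i|^2\big)+r\sum_{i\le n}|u_i|^2+b|v_n|^2+\operatorname{Re}\bar v_n\phi_n
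=\operatorname{Re}\sum_{i\le n}\big(\bar v_if_i+a_i\bar\Delta_ig_i\big).\tag{5}
$$

Define the dissipation
$$D=r|u|^2+b|v_N|^2.$$
Taking $n=N$ and $g=0$, and repeating the calculation in the time domain, yields

$$
2\operatorname{Re}(s)H=\operatorname{Re}v^*f-D,\qquad \dot H=v^{\mathrm T}d-D.\tag{6}
$$

An eigenvector with $D=0$ would have $v=0$, hence $\phi=0$ and $\Delta=0$. So (1) is asymptotically stable and $\Gamma_N<\infty$.

If $g=0$ and $\operatorname{Re}s>0$, then $(v,\Delta)e^{st}$ solves (1) with $d=fe^{st}$. By stability, it is the limit of the responses to this input switched on in the distant past. Applying (2) to the real and imaginary parts gives

$$
\Gamma_N|f|^2\ge2\operatorname{Re}(s)H.\tag{7}
$$

### 2.2 Transfer matrices

With $\psi_i=\phi_i+bv_i$, equations (3) are equivalent to

$$
\begin{gathered}
\big(1+(r-b)c_is\big)u_i=sc_i(\psi_{i-1}-bv_{i-1})-g_i,\\
v_i=v_{i-1}-u_i,\qquad \psi_i=\psi_{i-1}+bu_i-sm_iv_i+f_i,
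\end{gathered}\tag{8}
$$

together with $v_0=0$ and $\psi_N=bv_N$.

Under Assumption 2, let $m=\mathbb Em_1$ and $c=\mathbb Ec_1$. Otherwise $m$ and $c$ may be any positive constants. Set $\mu=b^2c$, $\nu=\sqrt{c(m+\mu)}$, and

$$
y_i=\begin{bmatrix}v_i\\-\mathrm jc\psi_i/\nu\end{bmatrix},\qquad
A_i=\begin{bmatrix}0&c_i/c\\-\dfrac{m_i+b^2c_i}{m+\mu}&0\end{bmatrix},\qquad T_i(k)=e^{kA_i}.\tag{9}
$$

The quantities $H$ and $\sum_{i=0}^N|y_i|^2$ are comparable, uniformly in $N$. Expanding (8) for small $|s|$ gives

$$
y_i=e^{sbc_i}\,T_i(-\mathrm j\nu s)\,y_{i-1}+O\big(|s|^2|y_{i-1}|+|f_i|+|g_i|\big).\tag{10}
$$

The boundary conditions say that $y_0$ is a multiple of $e_2$ and that $y_N$ is a multiple of $y_*=(1,-\mathrm jbc/\nu)^{\mathrm T}$.

For real $k$, let
$$\Pi_{n,i}(k)=T_n(k)\cdots T_{i+1}(k),\qquad P_N(k)=\max_{0\le i\le n\le N}\|\Pi_{n,i}(k)\|,$$
with $\Pi_{i,i}=I$. These are real $2\times2$ matrices of determinant one, so $\|\Pi_{n,i}^{-1}\|=\|\Pi_{n,i}\|$.

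## 3 Random strings

Define

$$
\delta^2=\operatorname{Var}\Big(\frac{m_1}{m}-\frac{c_1}{c}\Big),\qquad q=\frac{\mathbb Ec_1^2}{c^2},\qquad
\kappa=\frac{m^2\delta^2}{8rq(m+\mu)(m+2\mu)}.\tag{11}
$$

Note that $\delta=0$ exactly when $m_1a_1$ is almost surely constant.

**Theorem 3.** *Under Assumptions 1 and 2, almost surely,*

$$
\frac{\Gamma_N}{\Phi_N}\to\kappa,\qquad \frac{\|G_N\|_\infty}{\Phi_N}\to4\kappa,\qquad \alpha_N\Phi_N\to\frac1{8(m+\mu)\kappa}.\tag{12}
$$

The proof is given in Section 3.3, and its mechanism is described in Section 6.2.

### 3.1 Weakly damped oscillations

This subsection is deterministic. Let $\Lambda=\Lambda_N$ satisfy $\Lambda/N\to\infty$. A sequence of triples $(\omega,v,\Delta)$, with $\omega$ real and defined for infinitely many $N$, is called *weakly damped* if the residuals at $s=\mathrm j\omega$ satisfy
$$H=1,\qquad D+|f|+|g|=O(1/\Lambda).$$
Such a sequence can exist only where the transfer matrices are large.

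**Lemma 4.** *Every weakly damped sequence satisfies $\omega^2=O(1/\Lambda)$ and, for large $N$, $P_N(\nu\omega)^2\ge\Lambda/(CN)$.*

**Proof.** The bound on $D$ gives $|u|=O(\Lambda^{-1/2})$. The second equation in (3) then gives $|\omega||\Delta|^2=O(\Lambda^{-1/2})$, and (4) with $n=N$ gives the same bound for $|\omega||v|^2$. Since $H=1$, the first claim follows.

The error terms in (10) therefore form a vector of norm $O(1/\Lambda)$. The sum of their norms is $O(\sqrt N/\Lambda)=O(\Lambda^{-1/2})$. Also $|y_N|^2\le CD$, because $b>0$. Solving (10) backwards from the tail gives $|y_i|^2\le CP_N(\nu\omega)^2/\Lambda$. Sum over $i$ and use $H=1$. ∎

Weakly damped sequences in turn control the gains. The time cutoff in the next proof follows Burq and Zworski [11].

**Lemma 5.** *Suppose that every weakly damped sequence satisfies $\liminf\Lambda D/|v|^2\ge1$. Then $\limsup\|G_N\|_\infty/\Lambda\le1$ and $\limsup\Gamma_N/\Lambda\le1/4$.*

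**Proof.** Fix $\varepsilon>0$. For all large $N$, all real $\omega$ and all $(v,\Delta)$,

$$
|v|^2\le(1+\varepsilon)\Lambda D+\varepsilon^2\Lambda^2\big(|f|^2+|g|^2\big).\tag{13}
$$

Indeed, counterexamples for infinitely many $N$, normalised to $H=1$, would form a weakly damped sequence that violates the hypothesis.

If $g=0$, then $D\le|v||f|$ by (6). So (13) gives $|v|\le(1+2\varepsilon)\Lambda|f|$, which proves the first claim.

Now take a trajectory with $H(0)=0$ and $\|d\|_2\le1$, extended by zero to $t<0$, and fix $t_1\ge0$. Let $\chi(t)$ equal one for $t\le t_1-\varepsilon\Lambda$, zero for $t\ge t_1$, and be linear in between. The Fourier transform of $(\chi v,\chi\Delta)$ satisfies (3), with residuals equal to the transforms of $\chi d_i+\dot\chi m_iv_i$ and $\dot\chi\Delta_i$.

Since $|v(t)|^2+|\Delta(t)|^2\le C\Gamma_N$, these residual signals have total squared $L_2$ norm at most $2+C\Gamma_N/(\varepsilon\Lambda)$. Integrate (13), apply Plancherel's theorem, and add the contribution of the last $\varepsilon\Lambda$ time units. This gives
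$$
I:=\int_0^{t_1}|v|^2\,\mathrm dt\le(1+\varepsilon)\Lambda\int_0^{t_1}D\,\mathrm dt+2\varepsilon^2\Lambda^2+C\varepsilon\Lambda\Gamma_N,
$$
with $C$ independent of $\varepsilon$. By (6),
$$
H(t_1)\le\sqrt I-\frac{I}{(1+\varepsilon)\Lambda}+2\varepsilon^2\Lambda+C\varepsilon\Gamma_N
\le\frac{(1+\varepsilon)\Lambda}4+2\varepsilon^2\Lambda+C\varepsilon\Gamma_N.
$$
Take the supremum over $t_1$ and $d$, absorb the last term, and let $\varepsilon\to0$. ∎

### 3.2 Scaling of transfer matrices

For the rest of Section 3, let Assumption 2 hold and set

$$
\Lambda=4\kappa\Phi_N,\qquad \sigma=\frac{m\delta}{m+\mu},\qquad k_*=\sqrt{\frac2{\sigma^2\Phi_N}}.\tag{14}
$$

The next lemma shows that $k_*$ is a sharp threshold for trapping. It is proved in Appendix A.

**Lemma 6.** *Almost surely, the following hold.*

*(i) For every $\varepsilon\in(0,1)$, $\ \sup_{|k|\le(1-\varepsilon)k_*}P_N(k)^2=o(\Lambda/N)$.*

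*(ii) There are $k_N$ with $k_N/k_*\to1$ such that $\rho_n=|\Pi_{n,0}(k_N)e_2|$ and $S=\sum_{n=0}^{N-1}\rho_n^2$ satisfy, for large $N$,*

$$
\rho_N^2=o(S/\Lambda),\qquad \|\Pi_{n,i}(k_N)\|\le(\log N)^{1/4}\frac{\rho_i}{\rho_n}\quad(0\le i\le n\le N).\tag{15}
$$

The dissipation of a weakly damped oscillation is computed in Appendix B.

**Lemma 7.** *Almost surely, every weakly damped sequence satisfies*

$$
\liminf\frac{\nu|\omega|}{k_*}\ge1,\qquad |v|^2\to\frac1{m+\mu},\qquad
\frac{\Lambda r|u|^2}{|v|^2}=\Big(\frac{\nu\omega}{k_*}\Big)^2+o(1).\tag{16}
$$

Finally, the decaying solution in Lemma 6(ii) produces an exact mode of the platoon. The proof is in Appendix C.

**Lemma 8.** *Almost surely, for every fixed $\gamma\ge0$ and all large $N$, equations (3) have a solution with*
$$g=0,\quad f=\gamma v/\Lambda,\quad H=1,\quad s=\mathrm jk_N/\nu+O(1/\Lambda),\quad |v_N|^2=o(1/\Lambda).$$

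### 3.3 Proof of Theorem 3

Since $D\ge r|u|^2$, Lemma 7 verifies the hypothesis of Lemma 5. This gives the upper bounds for $\Gamma_N$ and $\|G_N\|_\infty$ in (12).

Consider the solutions of Lemma 8. By (6), they have $D=O(1/\Lambda)$. Replacing $s$ by $\mathrm jk_N/\nu$ changes their residuals by $O(1/\Lambda)$, so they form a weakly damped sequence. Lemma 7 and the bound on $v_N$ give $\Lambda D/|v|^2\to1$. Hence, by (6),

$$
2\operatorname{Re}s=\big(\gamma-1+o(1)\big)\frac{|v|^2}{\Lambda}.\tag{17}
$$

Three choices of $\gamma$ are used.

- For $\gamma=2$, (7) and (17) give $\Gamma_N\ge(1-o(1))\Lambda/4$.
- For any $\gamma>1$, the point $s$ eventually lies in the right half-plane. Hence $\|G_N\|_\infty\ge\|G_N(s)\|\ge\Lambda/\gamma$. Let $\gamma\downarrow1$.
- For $\gamma=0$, the point $s$ is a pole. Hence $\alpha_N\le(1+o(1))/(2(m+\mu)\Lambda)$.

It remains to bound $\alpha_N$ from below. Take an eigenvector with $H=1$ for a rightmost pole $-\alpha_N+\mathrm j\omega$. It has $D=2\alpha_N$, and its residuals at $\mathrm j\omega$ are $O(\alpha_N)=O(1/\Lambda)$. These eigenvectors are therefore weakly damped, and Lemma 7 gives
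$$2\alpha_N\ge r|u|^2\ge\frac{1-o(1)}{(m+\mu)\Lambda}.$$
Substituting $\Lambda=4\kappa\Phi_N$ proves (12). ∎

### 3.4 More realistic vehicle models

It was conjectured in [5, Sec. 6.3] that its scaling laws extend to more detailed vehicle models. Consider the Laplace-domain model
$$
sm_iv_i=L_i(s)\big(K_i^{\rm f}(s)\Delta_i-K_i^{\rm b}(s)\Delta_{i+1}\big)+d_i,\qquad s\Delta_i=u_i.
$$
The coefficients are real rational functions, analytic in a fixed disc around zero. In that disc, uniformly in $i$ and $N$, they satisfy
$$
L_i=1+O(s),\quad K_i^{\rm f}=a_i+(1+h_{\rm p})rs+O(s^2),\quad K_i^{\rm b}=a_{i+1}+(1-h_{\rm p})rs+O(s^2).
$$
This covers bounded actuator lags, filtered derivatives and relative acceleration feedback. The higher-order terms may depend on $N$ and on all the masses.

**Corollary 9.** *Under Assumptions 1 and 2, almost surely, every such family that is asymptotically stable for all $N$ satisfies $\liminf\Gamma_N/\Phi_N>0$ and $\limsup\alpha_N\Phi_N<\infty$.*

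**Proof.** Set $d=0$ and divide equation $i$ by $L_i(s)$. Only the analytic $O(s^2)$ remainder in (10) changes. Appendix C uses only the size and analyticity of this remainder. It therefore gives a pole $s_0=\mathrm jk_N/\nu+O(1/\Lambda)$ with a mode $(v,\Delta)$ of unit energy. This proves the claim on $\alpha_N$.

Put $s=\mathrm jk_N/\nu+1/\Lambda$, so that $s-s_0=O(1/\Lambda)$ and $s/s_0\to1$. Then $(sv/s_0,\Delta)$ solves the model at $s$ with $|d|=O(1/\Lambda)$. The argument for (7) gives $\Gamma_N\ge\Lambda/C$. ∎

## 4 Matched strings

The case excluded by Assumption 2 behaves differently and needs no randomness.

**Theorem 10.** *Under Assumption 1, $\liminf\Gamma_N/N>0$. If $m_ia_i$ does not depend on $i$, then also $\Gamma_N=O(N)$.*

**Proof.** For the lower bound, take $N$ large, $s=1/N$, and
$$\phi_i=1-\frac iN,\qquad \Delta_i=\frac{\phi_{i-1}}{a_i+(r-b)s},\qquad v_i=-s\sum_{l\le i}\Delta_l.$$
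Then $g=0$, $f_i=O(1/N)$ and $H\ge N/C$. So (7) gives $\Gamma_N\ge N/C$.

If $m_ia_i$ is constant, choose $m=m_1$ and $c=c_1$ in (9). Every $A_i$ is then skew-symmetric, so $P_N(k)=1$ for all real $k$. By Lemma 4, no weakly damped sequence exists for any $\Lambda$ with $\Lambda/N\to\infty$. Lemma 5 gives $\Gamma_N=O(\Lambda)$ for every such $\Lambda$. If $\Gamma_N/N$ were unbounded, the choice $\Lambda_N=N\max_{n\le N}(\Gamma_n/n)^{1/2}$ would contradict this. ∎

## 5 Examples

Take $a_i=r=1$ and $h_{\rm p}=1/2$, as in [5, Sec. 5.1]. Let the masses be $1+\varepsilon$ or $1-\varepsilon$, chosen by independent fair coin tosses, where $0<\varepsilon<1$. Then $\delta=\varepsilon$, $q=1$ and $\mu=1/4$. Almost surely,
$$
\Gamma_N\sim\frac{\varepsilon^2}{15}\Phi_N,\qquad \|G_N\|_\infty\sim\frac{4\varepsilon^2}{15}\Phi_N,\qquad \alpha_N\sim\frac{3}{2\varepsilon^2\Phi_N}.
$$
Thus an arbitrarily small spread of masses destroys linear scaling. For the same fleet, gains proportional to mass, $a_i=m_i$, increase the mismatch to $\delta=2\varepsilon$. The opposite choice $a_i=1/m_i$ restores linear scaling.

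These are asymptotic statements, and no rate of convergence is claimed. The ratio $\Phi_N/N$ stays between $1.8$ and $2.1$ for $10^2\le N\le10^6$. The formulas should therefore not be used as numerical predictions for short platoons.

## 6 Summary and discussion

Under Assumption 1, Theorems 3 and 10 classify all i.i.d. strings (1):

| Product $m_ia_i$ | Almost sure growth of $\Gamma_N$ |
|---|---|
| constant | exact order $N$ |
| not constant | $(\kappa+o(1))\,N\log N/(\log\log N)^2$ |

### 6.1 Relation to the linear bound

Let $\mathcal L$ be the velocity coupling matrix, so that $D=v^{\mathrm T}\mathcal Lv$ for real $v$. Inequality (13) of [5] uses $v^{\mathrm T}\mathcal Lv\ge\sigma_{\min}(\mathcal L)|v|^2$, where $\sigma_{\min}(\mathcal L)$ has order $1/N$. This step is not valid for a nonsymmetric matrix. For $v_i=\sin(\pi i/N)$, one has $D=O(N^{-2})|v|^2$.

Theorem 3 shows that no other proof can establish the SPAV energy bound of [5, Thm. 13] in its stated generality. Theorem 10 proves linear growth of $\Gamma_N$ for matched strings, which include identical vehicles. The stability and passivity statements of [5] are unaffected.

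### 6.2 Origin of the logarithms

The following heuristic summarises the proof. Asymmetry enters the dissipation only through $b|v_N|^2$, so it acts as a single damper on the last vehicle. A wave of frequency $\omega$ that cannot reach the tail survives for a time of order $\omega^{-2}$.

Below the localisation threshold there are about $\sqrt N$ essentially independent frequencies. At the worst of them, small reflections add up to an attenuation whose logarithm has order $\omega\sqrt{N\log N}$. This is the same effect as in the maximum of a random trigonometric polynomial [12]. The wave is trapped once the attenuation exceeds $1/(N\omega^2)$. Balancing the two gives $\omega^{-2}$ of order $\Phi_N$.

### 6.3 Future directions

The limits hold for fixed parameters and are not claimed to be uniform as $h_{\rm p}\to0$ or $\delta\to0$. Unequal velocity gains, correlated sequences of vehicles and the largest individual spacing error are not treated here.

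## Appendix A. Proof of Lemma 6

The proof uses the standard amplitude and phase representation of transfer matrices, as in [7], and a truncated second moment argument. It also uses the maximal Azuma–Hoeffding inequality: a martingale with $M_0=0$ and increments bounded by $C$ satisfies
$$\mathbb P\Big(\max_{l\le n}|M_l|\ge x\Big)\le2e^{-x^2/(2nC^2)}.$$

Fix $0<\varepsilon\le1/10$ and put
$$
\lambda=\log\log N,\qquad \ell=\lceil N/\lambda^2\rceil,\qquad \tau_*=\sqrt{\frac{2\log N}{\sigma^2N}},\qquad x_*=\frac{\sigma^2\tau_*N}{2}.
$$
Then $\tau_*x_*=\log N$, $k_*x_*=\lambda$ and $Nk_*^2\to0$.

**Step 1: amplitude and phase.** The variables
$$
\eta_l=\frac{c_l}c-1,\qquad \xi_l=\frac{m_l+b^2c_l}{m+\mu}-1,\qquad
\zeta_l=\eta_l-\xi_l=\frac m{m+\mu}\Big(\frac{c_l}c-\frac{m_l}m\Big)
$$
are bounded and centred, and $\mathbb E\zeta_l^2=\sigma^2$.

Write a real solution of $w_l=T_l(k)w_{l-1}$ as $w_l=\rho_l(\sin\theta_l,\cos\theta_l)^{\mathrm T}$. Since $T_l(k)$ is the time-$k$ flow of $\dot w=A_lw$, following the angle continuously gives

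$$
\begin{aligned}
\theta_l-\theta_{l-1}&=k+k\big(\eta_l\cos^2\theta_{l-1}+\xi_l\sin^2\theta_{l-1}\big)+O(k^2),\\
\log(\rho_l^2/\rho_{l-1}^2)&=k\zeta_lp_l+O(k^2),\qquad p_l:=\sin2\theta_{l-1}.
\end{aligned}\tag{A.1}
$$

Let $\mathcal K$ be the set of multiples of $1/(N\log^2N)$ in $(0,2k_*]$, so that $|\mathcal K|=N^{1/2+o(1)}$. A *test solution* has $k\in\mathcal K$ and starts from $e_1$ or $e_2$ at some index $i_0\le N$. For such a solution, $p_l$ is predictable, that is, it depends only on vehicles $1,\dots,l-1$.

Azuma's inequality and a union bound give an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le N^{-10}$ on which every test solution satisfies

$$
|\theta_n-\theta_i-k(n-i)|+|\log(\rho_n/\rho_i)|\le Ck\sqrt{(n-i)\log N}\tag{A.2}
$$

for all $i_0\le i\le n\le N$. In particular, on $\mathcal G$ and for $k\in\mathcal K$,

$$
\|\Pi_{n,i}(k)\|\le C\qquad\text{if } n-i\le\ell\ \text{ or }\ k\le k_*/\lambda.\tag{A.3}
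$$

**Step 2: orthogonality.** Work on $\mathcal G$. Take two test solutions, possibly equal, with $k,k'\ge k_*/\lambda$. Divide any interval on which both are defined into $O(\log^{10}N)$ blocks of length at most $N/\log^{10}N$.

By (A.2), on each block the angle $2(\theta_l\pm\theta_l')$ differs by $O(\lambda/\log^5N)$ from a linear function of slope $2(k\pm k')$. The corresponding geometric sum is $O(1/|k\pm k'|)$. Hence $\sum_l\cos2(\theta_l\pm\theta'_l)=O(N/\log^4N)$ whenever $|k\pm k'|\ge N^{-1}\log^{14}N$. The product formula for sines gives

$$
\sum_{l=i+1}^np_l^2=\frac{n-i}2+O\Big(\frac N{\log^4N}\Big),\qquad
\sum_{l=i+1}^np_lp_l'=O\Big(\frac N{\log^4N}\Big),\tag{A.4}
$$

where the second estimate requires $|k-k'|\ge N^{-1}\log^{14}N$.

Let $\Psi(x)=\log\mathbb Ee^{x\zeta_1}=\sigma^2x^2/2+O(|x|^3)$. For any predictable sequence $z_l=O(\tau_*)$, the variable

$$
\mathcal E(z)=\exp\sum_l\big(z_l\zeta_l-\Psi(z_l)\big)
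=\exp\Big(\sum_lz_l\zeta_l-\frac{\sigma^2}2\sum_lz_l^2+O(N^{-1/3})\Big)\tag{A.5}
$$

has mean one.

**Step 3: below the threshold.** Let $i<n$ be multiples of $\ell$, and consider a test solution starting at $i$ with $k\ge k_*/\lambda$. Apply Markov's inequality to $\mathcal E(\tau_*p)$, with the sum taken over $i<l\le n$. By (A.4),
$$
\mathbb P\Big(\mathcal G\cap\Big\{\sum_{l=i+1}^n\zeta_lp_l\ge(1+\varepsilon)x_*\Big\}\Big)\le CN^{-1/2-\varepsilon}.
$$
There are $N^{1/2+o(1)}$ choices of $k$, $i$, $n$ and the initial vector. Use (A.1) between multiples of $\ell$, and (A.3) for the remaining end pieces and for small $k$. Outside an event of probability $O(N^{-\varepsilon/2})$, this gives

$$
P_N(k)^2\le C(\log N)^{1-\varepsilon^2}\tag{A.6}
$$

for all $k\in\mathcal K$ with $k\le(1-\varepsilon)k_*$.

For any other $k\in[0,(1-\varepsilon)k_*]$, let $k'$ be the nearest point of $\mathcal K\cup\{0\}$ not exceeding $k$. Telescoping the matrix products gives
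$$P_N(k)\le P_N(k')+CP_N(k)P_N(k')/\log^2N.$$
So $P_N(k)\le2P_N(k')$ for large $N$. Conjugation by $\operatorname{diag}(1,-1)$ shows that $P_N(-k)=P_N(k)$. Thus (A.6) holds for all $|k|\le(1-\varepsilon)k_*$.

**Step 4: above the threshold.** Choose a maximal subset $\mathcal K'$ of $\mathcal K\cap[(1+2\varepsilon)k_*,(1+3\varepsilon)k_*]$ with spacing at least $N^{-1}\log^{14}N$. Then $|\mathcal K'|=N^{1/2-o(1)}$.

Put $\tau=(1-\varepsilon)\tau_*$. For $k\in\mathcal K'$, take the solution with $w_0=e_2$ and define
$$
X_n=\sum_{l\le n}\zeta_lp_l,\qquad W_k=\mathcal E(-\tau p),\qquad
\mathcal A_k=\mathcal G\cap\Big\{\max_{n\le N}\Big|X_n+(1-\varepsilon)x_*\frac nN\Big|\le\frac{\varepsilon x_*}{20}\Big\}.
$$

Let $\mathbb Q_k$ be the probability measure with density $W_k$. By (A.5), $W_k^2\le2N^2\mathcal E(-2\tau p)$. The Cauchy–Schwarz inequality therefore gives $\mathbb Q_k(\mathcal G^c)\le2N^{-4}$.

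Under $\mathbb Q_k$, the conditional mean of $\zeta_l$ is $\Psi'(-\tau p_l)=-\sigma^2\tau p_l+O(\tau^2)$. Hence $X_n+\sigma^2\tau\sum_{l\le n}p_l^2$ is a martingale with bounded increments, up to an error $O(\log N)$. On $\mathcal G$, its second term is $(1-\varepsilon)x_*n/N+o(x_*)$ by (A.4). Azuma's inequality now yields, for some $\varepsilon'>0$,

$$
\mathbb E[W_k\mathbf 1_{\mathcal A_k}]=\mathbb Q_k(\mathcal A_k)\ge1-O(N^{-\varepsilon'}).\tag{A.7}
$$

On $\mathcal A_k$, for large $N$,
$$\log W_k\le\Big(\frac{(1-\varepsilon)^2}2+\frac\varepsilon{20}\Big)\log N+o(1)\le\frac{1-\varepsilon}2\log N.$$
So $\mathbb E[W_k^2\mathbf 1_{\mathcal A_k}]\le N^{(1-\varepsilon)/2}$. For distinct $k,k'\in\mathcal K'$, equations (A.4) and (A.5) give, on $\mathcal G$,
$$W_kW_{k'}=\mathcal E\big(-\tau(p+p')\big)\big(1+O(\log^{-3}N)\big).$$

Consequently, $R=|\mathcal K'|^{-1}\sum_kW_k\mathbf 1_{\mathcal A_k}$ satisfies $\mathbb ER^2\le1+O(\log^{-3}N)$. Together with (A.7), this gives
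$$\mathbb P(R>0)\ge\frac{(\mathbb ER)^2}{\mathbb ER^2}\ge1-O(\log^{-3}N).$$
If $R>0$, some $\mathcal A_k$ occurs. For that $k$, both (A.3) and, by (A.1),

$$
\max_{n\le N}\Big|\log\rho_n^2+\beta\lambda\frac nN\Big|\le\frac{\varepsilon\lambda}{10}\tag{A.8}
$$

hold, where $\beta=(1-\varepsilon)k/k_*\in[1+\varepsilon/2,\,2]$.

**Step 5: all lengths.** The failure probabilities in Steps 3 and 4 are summable over the lengths $\lceil e^{\sqrt n}\rceil$, $n\ge1$. By the Borel–Cantelli lemma, both conclusions hold almost surely for all large lengths of this form.

For general $N$, let $N^+$ be the first such length with $N^+\ge N$. Then $N^+/N\to1$ and $P_N\le P_{N^+}$. So (A.6) holds for $|k|\le(1-2\varepsilon)k_*$ and all large $N$. Since $\Lambda/N=4\kappa\log N/\lambda^2$, taking a countable sequence $\varepsilon\downarrow0$ proves (i).

For (ii), use the value $k$ found for $N^+$. For large $N$, it satisfies $|k/k_*-1|\le4\varepsilon$, the bound (A.3), and (A.8) with $\varepsilon\lambda/8$ on the right. Keeping only the terms $n\le N/\lambda$ in $S$ gives
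$$
S\ge\frac N\lambda e^{-2-\varepsilon\lambda/8},\qquad \rho_N^2\le e^{-(1+3\varepsilon/8)\lambda}.
$$
Hence $\Lambda\rho_N^2/S\le Ce^{-\varepsilon\lambda/4}\to0$. Also $\rho_n^2\le e^{\varepsilon\lambda/4}\rho_l^2$ whenever $l\le n$.

To bound $\Pi_{n,i}$, choose $i=i_0<\dots<i_J=n$ with gaps at most $\ell$ and $J\le\lambda^2+1$. Use at each index $l$ the positively oriented orthonormal frame whose first vector is $w_l/\rho_l$. In these frames the matrix of each piece is upper triangular. Its diagonal entries are the amplitude ratio and its reciprocal, and its off-diagonal entry is bounded by (A.3).

The product therefore has diagonal entries $\rho_n/\rho_i$ and $\rho_i/\rho_n$. Its off-diagonal entry has modulus at most
$$C\frac{\rho_i}{\rho_n}\sum_{l=1}^J\frac{\rho_n^2}{\rho_{i_l}\rho_{i_{l-1}}}.$$
Thus $\|\Pi_{n,i}\|\le C\lambda^2e^{\varepsilon\lambda/4}\rho_i/\rho_n\le(\log N)^{1/4}\rho_i/\rho_n$ for large $N$. Letting $\varepsilon\downarrow0$ sufficiently slowly along a countable sequence proves (ii). ∎

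## Appendix B. Proof of Lemma 7

The first claim follows from Lemmas 4 and 6(i). In particular, $\omega^2$ has exact order $1/\Lambda$. So $f/\omega$, $g/\omega$ and $u$ tend to zero in norm. Up to vectors of norm $o(1)$,

$$
u_i/(\mathrm j\omega)=\Delta_i=c_i\phi_{i-1}.\tag{B.1}
$$

**Averaging.** Partition $\{1,\dots,N\}$ into blocks with lengths between $N^{1/4}$ and $3N^{1/4}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the block averages of $m_i$, $c_i$ and $c_i^2$ converge uniformly to their expectations, almost surely.

Let $\pi_i$ be one of $|v_i|^2$, $|\phi_{i-1}|^2$ and $\bar v_i\phi_{i-1}$. By (3), the difference sequences of $v$ and $\phi$ have norm $O(\Lambda^{-1/2})$. Hence $\sum|\pi_i|=O(1)$ and $\sum|\pi_{i+1}-\pi_i|=O(N^{-1/2})$. Replacing $\pi$ by its block averages changes it by $O(N^{-1/4})$ in the $1$-norm. Therefore $m_i$, $c_i$ and $c_i^2$ may be replaced by their expectations in sums against $\pi_i$, with error $o(1)$.

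**Energy partition.** Put $V=|v|^2$, $F=\sum_i|\phi_{i-1}|^2$ and $J=\operatorname{Re}\sum_i\bar v_i\phi_{i-1}$. Divide (4) with $n=N$ by $\mathrm j\omega$, and use (B.1) and averaging. The real part is
$$mV=cF+2bcJ+o(1).$$

By (5), $b|v_n|^2+\operatorname{Re}\bar v_n\phi_n=O(1/\Lambda)$ uniformly in $n$. Summing over $n$ and using $N/\Lambda\to0$ gives $J=-bV+o(1)$. Thus
$$cF=(m+2\mu)V+o(1).$$
Since $2=2H=mV+cF+o(1)$, it follows that $V\to1/(m+\mu)$.

Finally, (B.1) gives $|u|^2/\omega^2=qc^2F+o(1)$. Therefore
$$\frac{r|u|^2}{V}=(1+o(1))\,rq\,\frac{m+2\mu}{m+\mu}\,(\nu\omega)^2.$$
By (11) and (14), $rq(m+2\mu)k_*^2/(m+\mu)=1/\Lambda$. This proves the last claim. ∎

## Appendix C. Proof of Lemma 8

Write $k=k_N$, $T_n=T_n(k)$ and $B=(\log N)^{1/4}$. Note that $B^2N/\Lambda\to0$.

Put $s=\mathrm j(k+z)/\nu$ with $z\in\mathbb C$ and $|z|\le k$, and let $Y_n=\exp(-sb\sum_{l\le n}c_l)\,y_n$. For $g=0$ and $f=\gamma v/\Lambda$, the recursion (8) is equivalent to

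$$
Y_n=\big(T_n+zA_n+E_n(z)\big)Y_{n-1}.\tag{C.1}
$$

Here $E_n$ is analytic, and $\|E_n\|\le C_1/\Lambda$ by (10) and $k^2=O(1/\Lambda)$. By (9), there is a constant $C_2$ with $\det(A_nw,w)\ge|w|^2/C_2$ for all real $w$. From now on, restrict $z$ to the disc $|z|\le2C_1C_2/\Lambda$. All estimates below are uniform on this disc.

**The condition at the tail.** Let $w_n=\Pi_{n,0}e_2$ and $w'_n=\Pi_{n,0}e_1$, so that $\det(w_n',w_n)=1$. Write $y_*=pw_N+p'w'_N$, where $p=\det(w'_N,y_*)$ and $p'=\det(y_*,w_N)$.

Since $b>0$, the quantity $|\det(y_*,w)|$ is comparable to $|w|$ for real $w$. As $|w'_N|\ge1/\rho_N$, this gives
$$|1/p|\le C\rho_N,\qquad |p'/p|\le C\rho_N^2.$$

Solve (C.1) backwards from $Y_N=y_*/p$. The solution is analytic in $z$ and satisfies the tail condition. Variation of constants gives
$$Y_i=\Pi_{N,i}^{-1}Y_N+\sum_{n=i+1}^N\Pi_{n-1,i}^{-1}\,O(|Y_n|/\Lambda).$$

Let $U=\max_i|Y_i|/\rho_i$. By (15) and $\rho_n/\rho_{n-1}=1+O(k)$,
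$$U\le CB+CBNU/\Lambda.$$
So $U\le CB$, and the sum above is $O(B^2N/\Lambda)\rho_i=o(\rho_i)$. The first term equals $w_i+(p'/p)w_i'$, and $|w_i'|\le B/\rho_i$ by (15). Hence

$$
\sum_{i<N}\rho_i|Y_i-w_i|\le CNB\rho_N^2+o(S)=o(S).\tag{C.2}
$$

**The condition at the head.** It remains to find $z$ with $\det(Y_0,e_2)=0$. Since $\det T_n=1$,
$$
\det(Y_N,w_N)-\det(Y_0,e_2)=\sum_{n=1}^N\det\big((zA_n+E_n)Y_{n-1},\,w_n\big).
$$
The first term is $O(\rho_N^2)=o(S/\Lambda)$. By (C.2) and $w_n=w_{n-1}+O(k\rho_{n-1})$, both $Y_{n-1}$ and $w_n$ may be replaced by $w_{n-1}$ in the sum, with error $o(S/\Lambda)$. Therefore
$$
\big|\det(Y_0,e_2)+Qz\big|\le(C_1+o(1))\frac S\Lambda,\qquad
Q:=\sum_{n=1}^N\det(A_nw_{n-1},w_{n-1})\ge\frac S{C_2}.
$$
On the boundary of the disc, $|Qz|\ge2C_1S/\Lambda$. Rouché's theorem gives a zero of $\det(Y_0,e_2)$ inside the disc. This is a solution of (3) with the required $s$, $f$ and $g$.

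By (C.2) and the Cauchy–Schwarz inequality, $\sum_i|Y_i|^2\ge(1-o(1))S$. On the other hand, $|Y_N|^2\le C\rho_N^2=o(S/\Lambda)$. The scalar factors relating $Y_n$ and $y_n$ have modulus $e^{O(N/\Lambda)}\to1$. Normalising to $H=1$ gives $|v_N|^2=o(1/\Lambda)$. ∎
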